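# Matrix Bernstein Bounds from Scalar Chernoff Bounds under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix concentration for dependent samples has been proved one model at a time, recently with sharp constants for Markov chains [Son26]. We ask when the scalar inequality alone forces the matrix inequality. We show that every nonnegative random vector obeying Chernoff's moment generating function bound, whatever its dependence, obeys the matrix Bernstein inequality up to a factor $\log d$ in the exponent. For negatively correlated variables, and in particular for negatively associated ones, we remove this factor: in every norm, their sums are dominated by independent sums up to a universal constant. By contrast, the scalar Hoeffding and Bernstein inequalities do not imply their matrix versions, even when their constants are arbitrarily close to the independent ones.

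## 1 Introduction

For independent summands, the classical tail bounds extend to $d\times d$ matrices at the cost of a prefactor $d$ [AW02, Tro12]. Scalar tail bounds also hold under many kinds of dependence. Two basic examples are expander walks [Gil98] and negatively correlated variables [PS97], a class that contains negatively associated variables in $[0,1]$ [JP83]. The scalar proofs factor the exponential of a sum into a product, a step that fails for matrices.

For expander walks, Wigderson and Xiao [WX05] proposed a matrix bound, and Garg, Lee, Song, and Srivastava [GLSS18] proved it with a multivariate Golden–Thompson inequality. Neeman, Shi, and Ward [NSW24] treated general Markov chains. Song [Son26] then obtained the same leading constants as in the scalar case; see also Kachaiev [Kac26].

Less is known under negative dependence. Harvey and Olver [HO14] noted that matrix concentration was not known to extend to this setting, and proved it for pipage rounding. Kyng and Song [KS18] treated strongly Rayleigh distributions with a logarithmic loss. Kaufman, Kyng, and Soldà [KKS22] removed that loss under $\ell_\infty$-independence, and Ercan [Erc26] obtained the independent constants for weighted random bases of matroids. Each of these results uses structure beyond negative correlation. To our knowledge, no matrix Chernoff bound was known under negative association alone.

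### 1.1 Our Results

In all these models, a scalar inequality eventually turned out to have a matrix counterpart. We investigate whether there is a general reason. Let $X_1,\dots,X_n$ be nonnegative random variables with means $p_i$. Let $A_1,\dots,A_n$ be Hermitian $d\times d$ matrices with $\|A_i\|\le\mathcal M$, and set
$$S_A:=\sum_{i=1}^n(X_i-p_i)A_i,\qquad v:=\Big\|\sum_{i=1}^np_iA_i^2\Big\|.$$
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

**Theorem 1.1** (Scalar Chernoff implies matrix Bernstein, informal version of Theorem 4.1). *Suppose that, for some $K\ge1$ and every $\theta\in\mathbb R^n$,*
$$\log\mathbb E[e^{\langle\theta,X\rangle}]\le\frac1K\sum_{i=1}^np_i(e^{K\theta_i}-1).$$
*Then, for every $t>0$,*
$$\Pr[\lambda_{\max}(S_A)\ge t]\le2d\exp\Big(-\frac{ct^2}{K\log(2d)\,(v+\mathcal Mt)}\Big).$$

For $K=1$, the hypothesis is the estimate from which the usual Chernoff bound is derived. It involves no matrices, no order on the variables, and no conditional distributions. For random subsets of a fixed size, it is the dual form of $K$-entropic independence [AJKPV22]. It also follows from a Brascamp–Lieb inequality (Corollary 4.2).

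Variables $X_i\in[0,1]$ are *negatively correlated* if, for every $Q\subseteq[n]$,
$$\mathbb E\Big[\prod_{i\in Q}X_i\Big]\le\prod_{i\in Q}p_i,\qquad\mathbb E\Big[\prod_{i\in Q}(1-X_i)\Big]\le\prod_{i\in Q}(1-p_i).\tag{1}$$
For such variables there is no logarithmic loss, and the norm can be arbitrary.

**Theorem 1.2** (Comparison with independent sums, informal version of Corollary 5.2). *Let $X_1,\dots,X_n$ be negatively correlated, and let $\delta_i$ be independent Bernoulli variables with means $p_i$. For all vectors $a_i$ in a normed space and every nondecreasing convex function $\Phi$,*
$$\mathbb E\Big[\Phi\Big(\Big\|\sum_i(X_i-p_i)a_i\Big\|\Big)\Big]\le\mathbb E\Big[\Phi\Big(C\Big\|\sum_i(\delta_i-p_i)a_i\Big\|\Big)\Big].$$

Every moment bound for the norm of the independent sum therefore transfers, up to a constant. This includes bounds with no dimensional factor. Tropp's estimates give the following.

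**Corollary 1.3** (Matrix bounds under negative correlation, informal version of Corollary 5.3). *For negatively correlated variables and every $t>0$,*
$$\Pr[\|S_A\|\ge Ct]\le2d\exp\Big(-\frac{t^2/2}{v+\mathcal Mt/3}\Big).$$

The hypothesis of Theorem 1.1 cannot be restricted to bounded $\theta$.

**Theorem 1.4** (Matrix obstruction, informal version of Theorem 6.1). *For every $n\ge2$ and $\epsilon\in(0,1]$, there is an exchangeable sequence $s_1,\dots,s_n$ with two properties.*

1. *Every sum $\sum_jf_j(s_j)$ of real functions satisfies the independent Hoeffding and Bernstein bounds, with the variance proxy multiplied by $1+2\epsilon$.*
2. *Some centered Hermitian function $F$, with $\|F\|\le1$ and dimension $O(n^5/\epsilon)$, satisfies $\lambda_{\max}(\sum_jF(s_j))\ge n/2$ with probability one.*

**Remark 1.5** (Comparison with [GLSS18] and [Son26]). The sequence in Theorem 1.4 satisfies the scalar case of [Son26, Theorems 1.1 and 1.2] with $\lambda=\epsilon$, and violates the matrix case for large $n$. So the matrix expander Chernoff bound cannot be deduced from the scalar bound used as a black box. Our results complement those theorems and do not contain them. Our constants are not sharp, and we do not know whether the factor $\log(2d)$ in Theorem 1.1 is necessary.

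**Remark 1.6** (Origin of the techniques). When the $p_i$ are bounded away from $0$ and $1$, Corollary 1.3 can be deduced from Talagrand's comparison of subgaussian and Gaussian processes [Tal21]. The difficulty lies in small $p_i$, the regime used in sampling and sparsification.

Theorem 1.2 combines two ingredients from the theory of selector processes. One is a version of the Bednorz–Martynek decomposition [BM22, Tal21]. The other is a version of the Park–Pham theorem [PP24], for which we follow the argument of Bednorz, Martynek, and Meller [BMM22]. We prove both in the form we need. Our proof of the decomposition borrows the estimation viewpoint and the least-squares identity of Zadik [Zad26]. We claim no novelty for these devices, or for the use of Cauchy noise with them.

The proof of Theorem 1.1 uses the information bottleneck functional [TPB99] and its concave envelope, in the spirit of [AGKN13]. The example in Theorem 1.4 is built from the hidden matching problem [GKKRW08].

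**Roadmap.** Section 2 states the scalar hypotheses and the tools we cite. Section 3 converts moment generating function (MGF) bounds into entropy bounds. Section 4 proves the Bernstein bound under arbitrary dependence. Section 5 proves the comparison with independent sums. Section 6 constructs the obstruction.

## 2 Preliminaries

We write $\mathbb H_d$ for the Hermitian $d\times d$ matrices. A density matrix is a positive semidefinite matrix of trace one. We write $H$ for Shannon or von Neumann entropy, $D$ for classical or quantum relative entropy, and $\mathsf I$ for mutual information. Logarithms are natural unless a base is shown.

**Definition 2.1** (Scalar hypotheses). *Let $X\in[0,\infty)^n$ take finitely many values, with means $p_i>0$. Let $K\ge1$. We call $X$*

- *$K$-Chernoff if $\log\mathbb E[e^{\langle\theta,X\rangle}]\le K^{-1}\sum_ip_i(e^{K\theta_i}-1)$ for every $\theta\in\mathbb R^n$;*
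- *$K$-Bernstein if $\log\mathbb E[e^{\langle\theta,X-p\rangle}]\le K\sum_ip_i\theta_i^2$ whenever $\|\theta\|_\infty\le1/K$;*
- *$K$-spread if $X\in\{0,1\}^n$ and $\Pr[Q\subseteq X]\le\prod_{i\in Q}Kp_i$ for every $Q\subseteq[n]$.*

Here binary vectors are identified with sets. Since $e^y\le1+y+y^2$ for $|y|\le1$, a $K$-Chernoff vector is $K$-Bernstein. The symbols $S_A$, $v$, and $\mathcal M>0$ are as in Section 1.1. We write $\sigma_i$ for independent uniform signs and $g$ for a standard Gaussian vector.

We use the following known results. The first is the Gibbs variational principle followed by the Golden–Thompson inequality.

**Lemma 2.2.** *For density matrices $\rho,\rho'$ and $A\in\mathbb H_d$, we have $\mathrm{tr}[\rho A]\le D(\rho\|\rho')+\log\mathrm{tr}[\rho'e^A]$.*

**Lemma 2.3** (Bednorz–Latała [BL14]). *For every finite $T\subset\mathbb R^n$, there are finite sets $T',T''$ with $T\subseteq T'+T''$ and*
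$$\mathbb E\Big[\max_{z\in T'}\langle g,z\rangle\Big]+\max_{z\in T''}\|z\|_1\le C\,\mathbb E\Big[\max_{z\in T}\langle\sigma,z\rangle\Big].$$

**Lemma 2.4** (Guo–Shamai–Verdú [GSV05]). *Let $z$ be a finitely valued random vector independent of $g$. Set $m(r):=\mathbb E[\|z-\mathbb E[z\mid rz+g]\|_2^2]$. Then $m$ is nonincreasing on $[0,\infty)$, and $\mathsf I(z;rz+g)=\int_0^rs\,m(s)\,\mathrm ds$.*

We also use two formulas for standard Cauchy distributions whose centers differ by $a$. Their relative entropy is $\log(1+a^2/4)$ [CN19], and their total variation distance is $\frac2\pi\arctan(|a|/2)$.

## 3 Shared MGF-to-entropy conversion

A scalar MGF bound controls a fixed linear test, whereas the test that attains a norm depends on the sample. Both main proofs split this test into pieces that carry limited information about the sample. The next lemma bounds each piece.

**Lemma 3.1** (MGF-to-entropy conversion). *Let $\mathbb P$ be a finitely supported law on $\mathbb R^n$ with $\log\mathbb E_{\mathbb P}[e^{\langle\theta,Z\rangle}]\le\Psi(\theta)$ for all $\theta\in\Theta$. Let $(Z,W)$ have any joint law in which $Z$ has marginal $\nu\ll\mathbb P$. Then, for every bounded function $\theta(W)$ with values in $\Theta$,*
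$$\mathbb E[\langle\theta(W),Z\rangle-\Psi(\theta(W))]\le\mathsf I(Z;W)+D(\nu\|\mathbb P).$$

*Proof.* Let $\nu_W$ be the law of $Z$ given $W$. The Gibbs variational principle gives
$$\mathbb E[\langle\theta(W),Z\rangle\mid W]\le\Psi(\theta(W))+D(\nu_W\|\mathbb P).$$
Take expectations and use $\mathbb E[D(\nu_W\|\mathbb P)]=\mathsf I(Z;W)+D(\nu\|\mathbb P)$. □

## 4 Bernstein bound under arbitrary dependence

Section 4.1 proves Theorem 1.1. Section 4.2 restates it for matrix-valued functions of dependent samples. Section 4.3 proves the regularization estimate used in the argument.

### 4.1 Matrix Bernstein bound

We reveal the top eigenvector of $S_A$ in stages. The allowed amount of information grows geometrically, and it is charged to the decrease in von Neumann entropy. The total decrease is at most $\log d$.

**Theorem 4.1** (Scalar Chernoff implies matrix Bernstein, formal version of Theorem 1.1). *If $X$ is $K$-Chernoff, then, for every $t>0$,*
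$$\Pr[\lambda_{\max}(S_A)\ge t]\le2d\exp\Big(-\frac{ct^2}{K\log(2d)\,(v+\mathcal Mt)}\Big).$$

*Proof.* Replacing $X$ by $X/K$ and $A_i$ by $A_i/\mathcal M$, we may assume $K=\mathcal M=1$. Let $\mathcal B:=\{\lambda_{\max}(S_A)\ge t\}$, and assume $\beta:=\Pr[\mathcal B]>0$. From now on, expectations and mutual informations refer to the law $\nu$ of $X$ conditioned on $\mathcal B$. Its relative entropy with respect to the original law is $\log(1/\beta)$. Set
$$k:=\log(2d/\beta),\qquad\ell:=\lceil5\log_2(2d)\rceil,\qquad Y:=\mathbb E\Big[\Big\|\sum_iX_iA_i^2\Big\|\Big].$$
We claim that, for all Hermitian $B_i$ with $B_i^2\preceq A_i^2$ and every $\theta\in(0,1]$,
$$\mathbb E[\lambda_{\max}(S_B)]\le\frac{4k}\theta+\theta v+\theta\ell Y+C(\sqrt{kv}+k).\tag{2}$$

*The stages.* Let $\rho=\rho(X)$ be the projection onto a top eigenvector of $S_B$, so that $\lambda_{\max}(S_B)=\mathrm{tr}[\rho S_B]$. Let $W_{-1}$ be constant. For $j=0,\dots,\ell$, apply Lemma 4.3 with $\kappa=2^j$ to the law of $X$ given $W_{j-1}$. Let $W_j$ consist of $W_{j-1}$ and the variable so obtained. Define
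$$\rho_j:=\mathbb E[\rho\mid W_j],\qquad k_j:=\mathbb E[H(\rho_{j-1})-H(\rho_j)],\qquad D_j:=\mathsf I(X;W_j)+\log(1/\beta).$$
The $k_j$ are nonnegative and sum to at most $\log d$. Eq. (7) and the chain rule give $\mathsf I(X;W_j)\le\sum_{l\le j}2^lk_l$. Hence
$$\sum_{j=0}^\ell2^{-j}D_j\le2\log d+2\log(1/\beta)\le2k.\tag{3}$$
We apply Lemma 3.1 with $\Psi(y)=\sum_ip_i(e^{y_i}-1)$.

*The first stage.* Take $y_i:=\theta\,\mathrm{tr}[\rho_0B_i]$. Then $|y_i|\le1$ and $\sum_ip_iy_i^2\le\theta^2\sum_ip_i\mathrm{tr}[\rho_0B_i^2]\le\theta^2v$. Lemma 3.1 gives
$$\mathbb E[\mathrm{tr}[\rho_0S_B]]\le D_0/\theta+\theta v.\tag{4}$$

*The increments.* For $0\le j<\ell$, take
$$y_i:=2^j\big(\theta\,\mathrm{tr}[(\rho_{j+1}-\rho_j)B_i]-\theta^2\,\mathrm{tr}[\rho_jB_i^2]\big).$$
This is a function of $W_{j+1}$. By Eq. (8) and the conditional Jensen inequality, $\mathbb E[e^{y_i}\mid W_j]\le1$. Thus $\mathbb E[\Psi(y)]\le0$, and Lemma 3.1 gives $\mathbb E[\langle y,X\rangle]\le D_{j+1}$. Consequently,
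$$\begin{aligned}\mathbb E[\mathrm{tr}[(\rho_{j+1}-\rho_j)S_B]]&=\mathbb E\Big[\sum_iX_i\,\mathrm{tr}[(\rho_{j+1}-\rho_j)B_i]\Big]\\&\le\frac{D_{j+1}}{2^j\theta}+\theta\,\mathbb E\Big[\sum_iX_i\,\mathrm{tr}[\rho_jB_i^2]\Big]\\&\le\frac{D_{j+1}}{2^j\theta}+\theta Y.\end{aligned}\tag{5}$$
The first step uses $\mathbb E[\rho_{j+1}]=\mathbb E[\rho_j]$, the second uses the definition of $y$, and the third uses $X_i\ge0$ and $B_i^2\preceq A_i^2$.

*The remainder.* Let $U$ be one of the $d^2$ elements of a Frobenius-orthonormal basis of $\mathbb H_d$. Expanding Eq. (8) to second order at $A=0$ gives
$$\mathbb E[(\mathrm{tr}[(\rho-\rho_\ell)U])^2]\le2^{1-\ell}.$$
The numbers $a_i:=\mathrm{tr}[UB_i]$ satisfy $a_i^2\le\mathrm{tr}[B_i^2]\le d$ and $\sum_ip_ia_i^2\le dv$. Under the original law $X$ is $1$-Bernstein, so $|\mathrm{tr}[US_B]|$ exceeds $2\sqrt d(\sqrt{vu}+u)$ with probability at most $2e^{-u}$. Under $\nu$, this probability is at most $e^{k-u}$. Integrating gives
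$$\mathbb E[(\mathrm{tr}[US_B])^2]\le Cd(kv+k^2).$$
Apply the Cauchy–Schwarz inequality and sum over the basis. Since $2^\ell\ge d^5$, we obtain
$$\mathbb E[\mathrm{tr}[(\rho-\rho_\ell)S_B]]\le C(\sqrt{kv}+k).\tag{6}$$
Adding Eqs. (4), (5), and (6) and using Eq. (3) proves Eq. (2).

*Bounding $Y$.* Since $A_i^4\preceq A_i^2$, Eq. (2) applies with $B_i=A_i^2$ and $\theta=1/(2\ell)$. It gives
$$Y\le v+\mathbb E[\lambda_{\max}(S_B)]\le2v+8\ell k+Y/2+C(\sqrt{kv}+k).$$
Therefore $Y\le C(v+\ell k)$.

Finally, apply Eq. (2) with $B_i=A_i$ and $\theta=(k/(\ell(v+\ell k)))^{1/2}\le1$. By the definition of $\mathcal B$,
$$t\le\mathbb E[\lambda_{\max}(S_A)]\le C(\sqrt{\ell kv}+\ell k).$$
Thus $k\ge ct^2/(\ell(v+t))$, which is the claimed bound on $\beta$. □

### 4.2 Brascamp–Lieb normalization

Encoding each sample by indicators puts the theorem in the form used for Markov chains, with the norm of the summed second moments as variance proxy.

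**Corollary 4.2.** *Let $s_1,\dots,s_n$ be finitely valued random variables, and let $K\ge1$. Suppose that*
$$\mathbb E\Big[\prod_jf_j(s_j)\Big]\le\prod_j\big(\mathbb E[f_j(s_j)^K]\big)^{1/K}$$
*for all positive functions $f_j$. Let the Hermitian matrices $F_j(s_j)$ be centered, with $\|F_j\|\le\mathcal M$. Then the bound of Theorem 4.1 holds for $\sum_jF_j(s_j)$, with $v=\|\sum_j\mathbb E[F_j(s_j)^2]\|$.*

*Proof.* Set $X_{(j,x)}:=\mathbf 1[s_j=x]$ and $A_{(j,x)}:=F_j(x)$. The hypothesis and the inequality $\log y\le y-1$ show that $X$ is $K$-Chernoff. □

### 4.3 Regularization estimate

The next lemma reveals a limited amount of information about a random density matrix. Afterwards, the matrix fluctuates no more than an average of $\kappa$ independent measurements.

**Lemma 4.3** (Regularization of a random density matrix). *Let $X$ be finitely valued, let $\rho=\rho(X)$ be a density matrix, and let $\kappa>0$. There is a finitely valued random variable $W$, defined jointly with $X$, such that $\rho_W:=\mathbb E[\rho\mid W]$ satisfies*
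$$\mathsf I(X;W)\le\kappa\big(H(\mathbb E[\rho])-\mathbb E[H(\rho_W)]\big)\tag{7}$$
*and, for every $A\in\mathbb H_d$ with $\|A\|\le1$,*
$$\mathbb E\big[\exp(\kappa\,\mathrm{tr}[(\rho-\rho_W)A])\mid W\big]\le\exp(\kappa\,\mathrm{tr}[\rho_WA^2]).\tag{8}$$

*Proof.* For a law $\nu$ on the range of $X$, put $\rho_\nu:=\mathbb E_\nu[\rho]$ and
$$\Gamma(\nu):=H(\nu)-\kappa H(\rho_\nu).$$
Write the law of $X$ as a finite mixture $\sum_w\alpha_w\nu_w$, with $\alpha_w>0$, that maximizes $\sum_w\alpha_w\Gamma(\nu_w)$. The maximum is attained by continuity and Carathéodory's theorem. Let $W$ be the index of the mixture component. Comparing with the trivial mixture proves Eq. (7).

Fix $w$ and a law $\nu\ll\nu_w$. For small $\epsilon>0$, we can write $\nu_w=\epsilon\nu+(1-\epsilon)\nu'$ with $\nu'$ a probability law. Maximality gives $\epsilon\Gamma(\nu)+(1-\epsilon)\Gamma(\nu')\le\Gamma(\nu_w)$. Equivalently,
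$$\kappa\big(\epsilon D(\rho_\nu\|\rho_w)+(1-\epsilon)D(\rho_{\nu'}\|\rho_w)\big)\le\epsilon D(\nu\|\nu_w)+(1-\epsilon)D(\nu'\|\nu_w).$$
The second term on the left is nonnegative, and $D(\nu'\|\nu_w)=O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ yields
$$\kappa D(\rho_\nu\|\rho_w)\le D(\nu\|\nu_w).\tag{9}$$
Therefore
$$\begin{aligned}\log\mathbb E_{\nu_w}[e^{\kappa\,\mathrm{tr}[\rho A]}]&=\max_{\nu\ll\nu_w}\big(\kappa\,\mathrm{tr}[\rho_\nu A]-D(\nu\|\nu_w)\big)\\&\le\kappa\log\mathrm{tr}[\rho_we^A]\\&\le\kappa\,\mathrm{tr}[\rho_w(A+A^2)].\end{aligned}$$
The first step is the Gibbs variational principle. The second combines Eq. (9) with Lemma 2.2, and the third uses $e^A\preceq I+A+A^2$. This proves Eq. (8). □

## 5 Comparison with independent sums

Section 5.1 proves a comparison theorem for vectors that are both Bernstein and spread. Section 5.2 specializes it to negative correlation and to matrices. Sections 5.3 and 5.4 prove the two estimates on which it rests. Throughout, the $\delta_i$ are independent Bernoulli variables with means $p_i$, independent of the signs $\sigma_i$.

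### 5.1 Comparison in every norm

We split each linear functional into two parts. The Bernstein hypothesis controls one of them. The other is small without any cancellation, and the spread hypothesis controls it.

**Theorem 5.1** (Comparison theorem). *Let $X$ be $K$-Bernstein and $K$-spread. For all vectors $a_i$ in a real normed space and every nondecreasing convex function $\Phi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\Big[\Phi\Big(\Big\|\sum_i(X_i-p_i)a_i\Big\|\Big)\Big]\le\mathbb E\Big[\Phi\Big(CK\Big\|\sum_i\sigma_i\delta_ia_i\Big\|\Big)\Big].$$

*Proof.* Write $\xi:=\|\sum_i(X_i-p_i)a_i\|$ and $\xi':=\|\sum_i\sigma_i\delta_ia_i\|$. We first show
$$\mathbb E[\xi]\le CK\,\mathbb E[\xi'].\tag{10}$$
Both sums take finitely many values. By duality, there is a finite symmetric set $T\subset\mathbb R^n$ such that $\xi=\max_{z\in T}\langle z,X-p\rangle$ and $\xi'=\max_{z\in T}\sum_i\sigma_i\delta_iz_i$. Put $b:=\mathbb E[\xi']$. If $b=0$, all $a_i$ vanish, so assume $b>0$.

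The vectors $Z^1:=(X-p)/K$ and $Z^2:=(\sigma_i\delta_i)_i$ satisfy Eq. (14). Let $u$ be the map given by Lemma 5.5, and set
$$y(z):=z-u(z),\qquad f(Q):=\max_{z\in T}\sum_{i\in Q}|y_i(z)|.$$
For independent selectors,
$$\begin{aligned}\mathbb E[f(\delta)]&\le\max_z\sum_ip_i|y_i(z)|+2\,\mathbb E\Big[\max_z\sum_i\sigma_i\delta_i|y_i(z)|\Big]\\&\le Cb+2\,\mathbb E\Big[\max_z\sum_i\sigma_i\delta_i(z_i-u_i(z))\Big]\\&\le Cb.\end{aligned}$$
The first step is symmetrization. The second uses Lemma 5.5 and the contraction principle [LT91, Section 4.2]. The third uses the symmetry of $Z^2$ and Lemma 5.5 again.

Lemma 5.6 now gives $\mathbb E[f(X)]\le CKb$. Hence
$$\mathbb E[\xi]\le K\,\mathbb E\Big[\max_z\langle Z^1,u(z)\rangle\Big]+\mathbb E[f(X)]+\max_z\sum_ip_i|y_i(z)|\le CKb,$$
which is Eq. (10).

The concatenation of $N$ independent copies of $X$ is again $K$-Bernstein and $K$-spread. Apply Eq. (10) in the product space with the maximum norm. For independent copies $\xi_l$ and $\xi_l'$, this gives
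$$\mathbb E\Big[\max_{l\le N}\xi_l\Big]\le CK\,\mathbb E\Big[\max_{l\le N}\xi_l'\Big].$$

Let $\xi^\downarrow$ be the decreasing rearrangement of $\xi$ on $(0,1)$, and put $R_\alpha(\xi):=\alpha^{-1}\int_0^\alpha\xi^\downarrow$. Represent $\xi_l$ as $\xi^\downarrow(U_l)$ with independent uniform variables $U_l$. Their minimum has density at most $N$. With probability at least $1-1/e$, some $U_l$ lies in $(0,1/N)$, and the first such variable is uniform there. Thus
$$(1-1/e)R_{1/N}(\xi)\le\mathbb E\Big[\max_{l\le N}\xi_l\Big]\le R_{1/N}(\xi),$$
and the same holds for $\xi'$. For $N=\lceil1/\alpha\rceil$, we also have $R_\alpha\le R_{1/N}\le2R_\alpha$. It follows that $R_\alpha(\xi)\le R_\alpha(CK\xi')$ for every $\alpha\in(0,1]$. The Hardy–Littlewood–Pólya majorization inequality completes the proof. □

### 5.2 Negative correlation

**Corollary 5.2** (Comparison with independent sums, formal version of Theorem 1.2). *Let $X\in[0,1]^n$ satisfy Eq. (1). For $a_i$ and $\Phi$ as in Theorem 5.1,*
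$$\mathbb E\Big[\Phi\Big(\Big\|\sum_i(X_i-p_i)a_i\Big\|\Big)\Big]\le\mathbb E\Big[\Phi\Big(C\Big\|\sum_i(\delta_i-p_i)a_i\Big\|\Big)\Big].$$

*Proof.* Given $X$, round its coordinates independently to $\{0,1\}$, preserving their means. This preserves Eq. (1) and, by Jensen's inequality, can only increase the left side. So assume that $X$ is binary, and discard constant coordinates.

Split the indices according to whether $p_i\le1/2$. By convexity, it suffices to treat each part at the cost of a factor two in $C$. Omitted independent centered terms can be restored on the right by Jensen's inequality. On the part where $p_i>1/2$, replace $X_i$ by $1-X_i$. We may therefore assume $p_i\le1/2$ for all $i$.

The vector $X$ is $1$-spread. If all $\theta_i\ge0$, then $e^{\langle\theta,X\rangle}$ is a multilinear polynomial in the $X_i$ with nonnegative coefficients. If all $\theta_i\le0$, it is such a polynomial in the $1-X_i$. In both cases Eq. (1) gives
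$$\mathbb E[e^{\langle\theta,X\rangle}]\le\prod_i\mathbb E[e^{\theta_iX_i}]\le\exp\Big(\sum_ip_i(e^{\theta_i}-1)\Big).$$
For general $\theta$, separate the two signs and apply the Cauchy–Schwarz inequality. This shows that $X$ is $2$-Chernoff, so Theorem 5.1 applies with $K=2$.

Let $\delta'$ be an independent copy of $\delta$. Then $\delta_i-\delta_i'$ is a uniform sign times a Bernoulli variable of mean $2p_i(1-p_i)\ge p_i$. Jensen's inequality and convexity give
$$\mathbb E\Big[\Phi\Big(C\Big\|\sum_i\sigma_i\delta_ia_i\Big\|\Big)\Big]\le\mathbb E\Big[\Phi\Big(C\Big\|\sum_i(\delta_i-\delta_i')a_i\Big\|\Big)\Big]\le\mathbb E\Big[\Phi\Big(2C\Big\|\sum_i(\delta_i-p_i)a_i\Big\|\Big)\Big].\qquad\square$$

**Corollary 5.3** (Matrix bounds under negative correlation, formal version of Corollary 1.3). *Let $X\in[0,1]^n$ satisfy Eq. (1), and put $v_0:=\|\sum_ip_i(1-p_i)A_i^2\|\le v$. For every $t>0$,*
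$$\Pr[\|S_A\|\ge Ct]\le2d\exp\Big(-\frac{t^2/2}{v_0+\mathcal Mt/3}\Big).$$
*In particular, suppose that $0\preceq A_i\preceq R\Sigma$ for all $i$, where $\Sigma:=\sum_ip_iA_i$. Then, for $0<\epsilon\le1$,*
$$\Pr\Big[(1-\epsilon)\Sigma\preceq\sum_iX_iA_i\preceq(1+\epsilon)\Sigma\Big]\ge1-2d\,e^{-c\epsilon^2/R}.$$

*Proof.* Let $S':=\sum_i(\delta_i-p_i)A_i$. For $0<\theta<3/\mathcal M$,
$$\mathbb E[e^{\theta\|S_A\|/C}]\le\mathbb E[\mathrm{tr}[e^{\theta S'}]+\mathrm{tr}[e^{-\theta S'}]]\le2d\exp\Big(\frac{\theta^2v_0/2}{1-\mathcal M\theta/3}\Big).$$
The first step uses Corollary 5.2, and the second is the independent matrix Bernstein MGF bound [Tro12, Section 6]. If $v_0>0$, apply Markov's inequality with $\theta=t/(v_0+\mathcal Mt/3)$. If $v_0=0$, then $S_A=0$.

For the second claim, apply the first to $\Sigma^{-1/2}A_i\Sigma^{-1/2}$ on the range of $\Sigma$. These matrices have norm at most $R$ and satisfy $v_0\le R$. □

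### 5.3 Decomposition estimate

Fix a finite symmetric set $T\subset\mathbb R^n$ with $b:=\mathbb E[\max_{z\in T}\sum_i\sigma_i\delta_iz_i]>0$. We first approximate a random element of $T$ at every dyadic accuracy, using noisy observations of a random set of coordinates.

**Lemma 5.4** (Multiscale approximation). *Let $z$ be any random element of $T$. For $j\in\mathbb Z$, let*
$$W_j:=\big(\delta_i,\ \delta_i(2^jz_i+\zeta_i)\big)_{i\le n},$$
*where the $\zeta_i$ are independent standard Cauchy variables and $(\delta,\zeta)$ is drawn afresh for each $j$. Put $I_j:=\mathsf I(z;W_j)$. Then*
$$\sum_{j\in\mathbb Z}2^{-j}I_j\le Cb.\tag{11}$$
*Moreover, there are vectors $\pi_j=\pi_j(W_j)\in\mathbb R^n$ such that*
$$e_j:=\sum_ip_i\,\mathbb E[\min\{4^j(z_i-\pi_{j,i})^2,1\}]\le CI_j.\tag{12}$$

*Proof.* For Eq. (11), fix a value of $\delta$ and restrict all vectors to the selected coordinates. Lemma 2.3, applied to the restriction of $T$, writes $z=z'+z''$, where $z'\in T'$ and $z''\in T''$ are functions of $z$. Let $G_r:=rz'+g$, and let $m(r)$ be the mean square error of $z'$ given $G_r$, as in Lemma 2.4. Consider
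$$\psi(r):=\max_{x\in T'}\Big(\langle g,x-z'\rangle-\frac r2\|x-z'\|_2^2\Big)\ge0.$$
A maximizer $x_r$ minimizes $\|G_r-rx\|_2$, so it can be chosen as a function of $G_r$. Also $\psi'(r)=-\frac12\|x_r-z'\|_2^2$ for almost every $r$. Therefore
$$\int_0^\infty m(r)\,\mathrm dr\le\mathbb E\Big[\int_0^\infty\|x_r-z'\|_2^2\,\mathrm dr\Big]\le2\,\mathbb E[\psi(0)]=2\,\mathbb E\Big[\max_{x\in T'}\langle g,x\rangle\Big].\tag{13}$$
Writing $\hat z:=\mathbb E[z'\mid G_r]$, we have
$$\begin{aligned}\mathsf I(z;rz+\zeta)&\le\mathsf I(z;G_r)+\mathsf I(z;rz+\zeta\mid G_r)\\&\le\int_0^rs\,m(s)\,\mathrm ds+\sum_i\mathbb E[\log(1+r^2(z_i-\hat z_i)^2/4)]\\&\le2\int_0^rs\,m(s)\,\mathrm ds+\sum_i\mathbb E[\log(1+r^2(z_i'')^2/2)].\end{aligned}$$
The first step is the chain rule. The second uses Lemma 2.4 and bounds the conditional information by the relative entropy to Cauchy noise centered at $r\hat z$. The third uses $\log(1+(x+y)^2/4)\le x^2/2+\log(1+y^2/2)$ and $r^2m(r)/2\le\int_0^rs\,m(s)\,\mathrm ds$.

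Take $r=2^j$, multiply by $2^{-j}$, and sum over $j$. Since $\sum_j2^{-j}\log(1+4^jy^2/2)\le C|y|$, the sum is at most $4\int_0^\infty m+C\,\mathbb E[\|z''\|_1]$. By Eq. (13) and Lemma 2.3, its average over $\delta$ is at most $Cb$. This proves Eq. (11).

For Eq. (12), fix $j$. Let $W^i$ be the $i$th component of $W_j$, and let $W^{-i}$ denote the other components. The components are independent given $z$, so $\mathsf I(z;W^i\mid W^{<i})\ge\mathsf I(z;W^i\mid W^{-i})$. The chain rule gives
$$I_j\ge\sum_i\mathsf I(z;W^i\mid W^{-i})=\sum_ip_i\,\mathsf I(z_i;2^jz_i+\zeta_i\mid W^{-i}).$$
Let $x$ be a real random variable with an independent copy $x'$, and let $P_x$ be the standard Cauchy law centered at $x$. Pinsker's inequality and the triangle inequality give
$$\mathsf I(x;x+\zeta_i)\ge\tfrac12\,\mathbb E[d_{\mathrm{TV}}(P_x,P_{x'})^2]\ge c\min_a\mathbb E[\min\{(x-a)^2,1\}].$$
Apply this to $x=2^jz_i$ given $W^{-i}$, and let $2^j\pi_{j,i}$ be a minimizing $a$. □

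Call a finitely valued random vector $Z$ *admissible* if
$$\log\mathbb E[e^{\langle\theta,Z\rangle}]\le\sum_ip_i\theta_i^2\qquad\text{whenever }\|\theta\|_\infty\le1.\tag{14}$$
Admissible vectors are centered, so each of the three terms in the next lemma is nonnegative.

**Lemma 5.5** (Decomposition). *For admissible $Z^1$ and $Z^2$, there is a map $u:T\to\mathbb R^n$ such that*
$$\mathbb E\Big[\max_{z\in T}\langle Z^1,u(z)\rangle\Big]+\mathbb E\Big[\max_{z\in T}\langle Z^2,u(z)\rangle\Big]+\max_{z\in T}\sum_ip_i|z_i-u_i(z)|\le Cb.$$

*Proof.* The left side is the maximum of
$$\mathbb E[\langle Z^1,u(z^1)\rangle]+\mathbb E[\langle Z^2,u(z^2)\rangle]+\mathbb E\Big[\sum_ip_i|z_i^3-u_i(z^3)|\Big]$$
over the laws of $(Z^1,z^1)$, $(Z^2,z^2)$, and $z^3$. Here $z^1,z^2,z^3\in T$, and the laws of $Z^1$ and $Z^2$ are prescribed. This expression is convex in $u$ and linear in the three laws, which range over a polytope. By Sion's minimax theorem, it suffices to find $u$ after the laws are fixed.

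Let $(Z,z)$ be the equal mixture of $(Z^1,z^1)$, $(Z^2,z^2)$, and $(0,z^3)$. Then $Z$ is admissible, and it is enough to achieve
$$\mathbb E[\langle Z,u(z)\rangle]+\mathbb E\Big[\sum_ip_i|z_i-u_i(z)|\Big]\le Cb.\tag{15}$$

Apply Lemma 5.4 to $z$, with all noise independent of $(Z,z)$. Choose $j_0$ so negative that $\|z\|_\infty\le2^{-j_0}$ on $T$ and $2^{j_0}\sum_ip_i\mathbb E[z_i^2]\le b$. Redefine $\pi_{j_0}:=0$. We still have $\sum_{j\ge j_0}2^{-j}(I_j+e_j)\le Cb$. Let $\Delta_j$ be $\pi_{j+1}-\pi_j$ with each coordinate clipped to $[-2^{1-j},2^{1-j}]$. Set
$$U:=\sum_{j\ge j_0}\Delta_j,\qquad u(z):=\mathbb E[U\mid z].$$

The vector $2^{j-1}\Delta_j$ is a function of $(W_j,W_{j+1})$ with entries in $[-1,1]$. It satisfies $\sum_ip_i\mathbb E[(2^{j-1}\Delta_{j,i})^2]\le2e_j+2e_{j+1}$. Conditional independence given $z$ implies $\mathsf I(Z;W_j,W_{j+1})\le I_j+I_{j+1}$. So Lemma 3.1 gives
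$$\mathbb E[\langle Z,u(z)\rangle]=\sum_{j\ge j_0}\mathbb E[\langle Z,\Delta_j\rangle]\le\sum_{j\ge j_0}2^{1-j}(I_j+I_{j+1}+2e_j+2e_{j+1})\le Cb.$$

Fix $i$, and let $J$ be the first $j>j_0$ with $|z_i-\pi_{j,i}|>2^{-j}$. Coordinate $i$ is not clipped for $j<J-1$. If $J=\infty$, then $U_i=z_i$. Otherwise,
$$|z_i-U_i|\le|z_i-\pi_{J-1,i}|+\sum_{j\ge J-1}2^{1-j}\le10\cdot2^{-J}.$$
Since $\Pr[J=j]\le\mathbb E[\min\{4^j(z_i-\pi_{j,i})^2,1\}]$, Jensen's inequality gives
$$\mathbb E\Big[\sum_ip_i|z_i-u_i(z)|\Big]\le10\sum_{j>j_0}2^{-j}e_j\le Cb.$$
This proves Eq. (15). □

### 5.4 Spread estimate

It remains to treat nonnegative weights. We adapt the minimal-fragment argument of [PP24, BMM22] to unequal probabilities, in a form that compares tails.

**Lemma 5.6** (Positive sums over a spread set). *Let $f(Q):=\max_{r\in\mathcal R}\sum_{i\in Q}r_i$ for a finite set $\mathcal R\subset[0,\infty)^n$. If $X$ is $K$-spread, then $\mathbb E[f(X)]\le36K\,\mathbb E[f(\delta)]$.*

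*Proof.* Let $V$ contain each $i$ independently with probability $8Kp_i/(1+8Kp_i)$. This is at most $1-(1-p_i)^{8K}$, so $V$ is stochastically dominated by a union of $\lceil8K\rceil$ independent copies of $\delta$. Since $f$ is monotone and subadditive, $\mathbb E[f(V)]\le9K\,\mathbb E[f(\delta)]$. It therefore suffices to show, for every $\tau>0$, that
$$\Pr[f(X)\ge\tau]\le2\Pr[f(V)\ge\tau/2].\tag{16}$$

Let $\mathcal F:=\{Q:f(Q)\ge\tau\}$. For each $Q\in\mathcal F$, fix $r^Q\in\mathcal R$ attaining $f(Q)$. Call a set $W$ *light* if $f(W)<\tau/2$, and *heavy* otherwise. For $a\ge0$, define
$$\phi_Q(W,a):=\sum_{i\in Q}\big(\mathbf 1[i\in W]-\tfrac12\big)\min\{r_i^Q,a\}.$$
For light $W$, this piecewise linear function vanishes at $a=0$ and is negative for large $a$. Let $a(Q,W)$ be its largest zero, and put
$$J(Q,W):=\{i\in Q:r_i^Q>a(Q,W)\},\qquad P(Q,W):=J(Q,W)\setminus W.$$
The right derivative at $a(Q,W)$ is negative, so $|J|<2|P|$. Moreover, $W\cup P$ is heavy. Indeed, $\phi_Q(W\cup P,\cdot)$ is nonnegative at $a(Q,W)$ and nondecreasing afterwards, so $W\cup P$ carries at least half the weight of $Q$.

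Call $Q$ *minimal for $W$* if no $Q'\in\mathcal F$ with $P(Q',W)\subseteq P(Q,W)$ has a lexicographically smaller pair $(|J|,|P|)$. Let $\mathcal P(W)$ be the family of sets $P(Q,W)$ with $Q$ minimal for $W$. Every member of $\mathcal F$ contains a member of $\mathcal P(W)$. Hence, for every light $W$,
$$\Pr[X\in\mathcal F]\le\sum_{P\in\mathcal P(W)}\prod_{i\in P}Kp_i.$$
Multiply by $\Pr[V=W]$ and sum over light $W$. By the choice of $V$,
$$\Pr[V\text{ light}]\,\Pr[X\in\mathcal F]\le\sum_{W\text{ light}}\ \sum_{P\in\mathcal P(W)}8^{-|P|}\Pr[V=W\cup P].\tag{17}$$

Fix a heavy set $U$ and integers $j,m$. We claim that at most $2^j$ pairs $(W,P)$ arise from minimal sets with $W\cup P=U$, $|J|=j$, and $|P|=m$. Fix one such pair $(W',P')$, arising from $Q'$ with threshold $a'$ and set $J'$. For any other such pair $(W,P)$,
$$\phi_{Q'}(W,a')\ge\phi_{Q'}(U,a')-ma'=\phi_{Q'}(W',a')=0.$$
Thus $a(Q',W)\ge a'$. This implies $J(Q',W)\subseteq J'\subseteq U$, and so $P(Q',W)\subseteq P$. Minimality forces first $J(Q',W)=J'$ and then $P(Q',W)=P$. Hence $P\subseteq J'$. Since $P$ determines $W=U\setminus P$, the claim follows.

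The right side of Eq. (17) is therefore at most
$$\Pr[V\text{ heavy}]\sum_{m\ge1}\ \sum_{1\le j<2m}2^j8^{-m}\le\Pr[V\text{ heavy}].$$
Adding the trivial bound $\Pr[V\text{ heavy}]\Pr[X\in\mathcal F]\le\Pr[V\text{ heavy}]$ proves Eq. (16). □

## 6 Matrix obstruction

Theorem 4.1 uses the scalar MGF at large arguments, and Theorem 5.1 uses the spread condition. We now show that some such assumption is needed. Section 6.1 gives the example, and Section 6.2 proves the moment estimate behind it.

### 6.1 Hidden matching samples

Let $d$ be a multiple of four, and let $x\in\{-1,1\}^d$ be uniform. A *sample* is a pair $s=(M,w)$, where $M$ is a uniformly random matching on $[d]$ with $d/4$ edges, and $w_{ab}=x_ax_b$ for $\{a,b\}\in M$. Let $s_1,\dots,s_n$ be samples that are independent given $x$. Under their common marginal law $\mu$, the signs $w_{ab}$ are independent and uniform given $M$. Define
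$$F(M,w):=\sum_{\{a,b\}\in M}w_{ab}(e_ae_b^\top+e_be_a^\top).$$

**Theorem 6.1** (Matrix obstruction, formal version of Theorem 1.4). *Let $n\ge2$, $L>0$, $\epsilon\in(0,1]$, and $d\ge64n^5e^{8L}/\epsilon$. All real functions with $|f_j|\le L$ satisfy*
$$\log\mathbb E\Big[\exp\Big(\sum_jf_j(s_j)\Big)\Big]\le\sum_j\big(\log\mathbb E_\mu[e^{f_j}]+\epsilon\,\mathrm{Var}_\mu(f_j)\big).\tag{18}$$
*On the other hand, $\mathbb E_\mu[F]=0$, $\|F\|=1$, and $\lambda_{\max}(\sum_jF(s_j))\ge n/2$ always.*

*Proof.* The matrix $F$ is the signed adjacency matrix of a matching with uniform signs, so it is centered and has norm one. Every sample satisfies $x^\top F(s_j)x=d/2$, which gives the eigenvalue bound.

Put $u_j:=e^{f_j}/\mathbb E_\mu[e^{f_j}]-1$ and $B:=e^{2L}$. Then $|u_j|\le B$ and $\mathbb E_\mu[u_j^2]\le B^2\mathrm{Var}_\mu(f_j)$. Let $h_j(x):=\mathbb E[u_j(s_j)\mid x]$. We have
$$\frac{\mathbb E[\prod_je^{f_j(s_j)}]}{\prod_j\mathbb E_\mu[e^{f_j}]}=\mathbb E\Big[\prod_j(1+h_j)\Big]\le\prod_j\big(\mathbb E[(1+h_j)^n]\big)^{1/n}\le\exp\Big(\frac{44n^4B^2}d\sum_j\mathrm{Var}_\mu(f_j)\Big).$$
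The three steps use conditional independence, Hölder's inequality, and Lemma 6.2. Since $44n^4B^2/d\le\epsilon$, this proves Eq. (18). □

To obtain Theorem 1.4, take $L=8$ and let the $f_j$ be centered.

For Hoeffding's bound, let the range of $f_j$ have width $\omega_j$. If $\omega_j>8$, use the pointwise bound $f_j\le\omega_j^2/8$. Apply Eq. (18) and Hoeffding's lemma to the other functions, with $\mathrm{Var}_\mu(f_j)\le\omega_j^2/4$. The logarithm of the MGF is then at most $(1+2\epsilon)\sum_j\omega_j^2/8$. This holds for every rescaling of the $f_j$.

For Bernstein's bound, suppose that $|f_j|\le1$ and $0<\theta<3$. Eq. (18) gives
$$\log\mathbb E\big[e^{\theta\sum_jf_j(s_j)}\big]\le\frac{(1+2\epsilon)\theta^2/2}{1-\theta/3}\sum_j\mathrm{Var}_\mu(f_j).$$
Markov's inequality yields both tail bounds.

### 6.2 Conditional moment estimate

**Lemma 6.2.** *Let $n\ge2$, $B\ge1$, and $d\ge64n^5B^4$. Suppose that $\mathbb E_\mu[u]=0$ and $-1\le u\le B$. Then $h(x):=\mathbb E[u(s)\mid x]$ satisfies*
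$$\mathbb E[(1+h)^n]\le1+\frac{44n^5}d\,\mathbb E_\mu[u^2].$$

*Proof.* Expand $u(M,w)=\sum_{J\subseteq M}\hat u_M(J)\prod_{e\in J}w_e$. Put $\eta:=\mathbb E_\mu[u^2]$ and $\eta_k:=\mathbb E_M[\sum_{|J|=k}\hat u_M(J)^2]$, so that $\sum_k\eta_k=\eta\le B^2$. Since $u$ is centered, $h=\sum_{k=1}^{d/4}h_k$, where $h_k$ is homogeneous of degree $2k$.

A fixed set of $2k$ vertices is a union of edges of $M$ with probability
$$\binom{d/4}k\Big/\binom d{2k}\le2^{-k}\Big/\binom{d/2}k\le(k/d)^k.$$
Applying the Cauchy–Schwarz inequality to each Fourier coefficient gives $\mathbb E[h_k^2]\le(k/d)^k\eta_k$. The factor $(k/d)^k$ decreases for $k\le d/4$.

Set $\gamma:=4n^3/d$, $h':=\sum_{k\le n}h_k$, and $h'':=h-h'$. Then $\mathbb E[h^2]\le\gamma\eta$ and $\mathbb E[(h'')^2]\le\gamma^{n+1}\eta$. Bonami's hypercontractive inequality [Bon70] gives
$$\big(\mathbb E[|h'|^{n+2}]\big)^{2/(n+2)}\le\sum_{k\le n}(n+1)^{2k}\,\mathbb E[h_k^2]\le\gamma\eta.$$
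At every point, either $|h|\le1/n$, or $|h'|\ge|h|/2\ge1/(2n)$, or $|h''|\ge|h|/2$. Since $|h|\le B$, it follows that
$$h^2(1+|h|)^n\le3h^2+4(2B)^n\big((2n)^n|h'|^{n+2}+(h'')^2\big).$$
The assumption on $d$ says that $4nB^2\sqrt\gamma\le1$. Taking expectations, we get
$$\mathbb E[h^2(1+|h|)^n]\le\gamma\eta\big(3+4(4nB^2\sqrt\gamma)^n+4(2B\gamma)^n\big)\le11\gamma\eta.$$
Taylor's formula gives $(1+h)^n\le1+nh+n^2h^2(1+|h|)^n$. Since $\mathbb E[h]=0$, the lemma follows. □
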